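\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The McGarvey Dimension of the $p$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The McGarvey dimension of the $p$-norm is the smallest $D$ such that every tournament on $m$ candidates is the majority digraph of an election in $\R^D$, with any number of voters, each of whom ranks the candidates by distance in that norm. For the Euclidean norm, two dimensions are known to suffice. We study the Manhattan norm and the infinity norm, which are equivalent in the plane. Our main result is that the McGarvey dimension is $(1+o(1))\log_2\log_2 m$ under the Manhattan norm and $\Theta(\sqrt{\log m})$ under the infinity norm. The upper bounds hold for all oriented graphs of chromatic number at most $m$. We also prove that the largest domination number of a majority tournament in $D$ dimensions is $2^{2^{(1+o(1))D}}$ under the Manhattan norm and $2^{\Theta(D^2)}$ under the infinity norm.
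\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{election} consists of a finite set $\mathcal C$ of candidates and a finite set $\mathcal V$ of voters, each of whom ranks the candidates strictly. The \emph{margin} $M(a,b)$ is the number of voters who prefer $a$ to $b$ minus the number who prefer $b$ to $a$. Candidate $a$ \emph{beats} $b$ if $M(a,b)>0$, and the \emph{majority digraph} has an arc $(a,b)$ for every such pair. This digraph is an \emph{oriented graph}: it has no loops and at most one arc between any two vertices. If no margin between distinct candidates is zero, for instance if the number of voters is odd, then it is a \emph{tournament}.

Condorcet winners, majority cycles and many voting rules depend on an election only through its majority digraph. So it is a basic question which digraphs can occur. Without restrictions on the preferences, McGarvey~\cite{McG53} showed that all oriented graphs do. We recall his argument, because its idea of cancelling ballots is used throughout this paper. To avoid trivialities, every oriented graph that we set out to obtain has at least one arc.

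\begin{thm}[\cite{McG53}]\label{thm:mcgarvey}
Every oriented graph is the majority digraph of some election.
\end{thm}
\begin{proof}
For each arc $(a,b)$, list the other candidates as $c_1,\dots,c_r$ and introduce two voters with the rankings $a\succ b\succ c_1\succ\dots\succ c_r$ and $c_r\succ\dots\succ c_1\succ a\succ b$. Together they add $2$ to $M(a,b)$ and cancel on every other pair of candidates.
\end{proof}

The cost of realizing a tournament is usually measured by the number of voters. For $m$ candidates, $\Theta(m/\log m)$ voters are necessary and sufficient in the worst case~\cite{Ste59,EM64}. In this paper, we measure the cost by the number of policy issues on which the voters and candidates take positions.

\subsection{Tournaments in the Spatial Model of Voting}

In the \emph{spatial model}, voters and candidates are points of $\R^D$, one coordinate per issue, and a voter prefers closer candidates. Distances are measured in a $p$-norm, where $1\le p\le\infty$. The cases $p=1$ and $p=\infty$ are the \emph{Manhattan norm} and the \emph{infinity norm}. Voters may share a position, but no voter may be equidistant from two candidates. An oriented graph is \emph{realizable} in dimension $D$ if it is the majority digraph of such an election. Note that doubling every voter and then adding one more copy of one voter makes the number of voters odd and destroys no arc.

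We define the \emph{McGarvey dimension} $D_p(m)$ to be the smallest $D$ such that every tournament on $m$ vertices is realizable in dimension $D$ under the $p$-norm.

One dimension is not enough for $m\ge3$, by Black's median voter theorem~\cite{Bla48}. An upper bound follows from Theorem~\ref{thm:mcgarvey} by embedding the entire preference profile. Dimension $m-1$ suffices for this under the Euclidean norm~\cite{BL07} and the Manhattan norm~\cite{CNS22}. For general $p$, Lassota, Vetta and von Stengel~\cite{LVS24} gave an embedding in dimension $m$, and Zeitlin and Coupette~\cite{ZC25} gave one in dimension $m-1$. Under the infinity norm, some profiles do require dimension $m/2$, because at most $2D$ candidates can be ranked last~\cite{EST22b}.

The majority digraph can be much cheaper than the profile. In the work closest to ours, Escoffier, Spanjaard and Tydrichov\'a~\cite{EST22} proved that every tournament is realizable in the Euclidean plane, even with prescribed margins of equal parity. For the Manhattan and infinity norms, they proved that every \emph{bipartite} oriented graph is realizable in the plane.

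The main theorem of Lassota et al.~\cite{LVS24} shows that this difference between the norms is real. A set of candidates is \emph{dominating} if every candidate outside the set is beaten by some member of it, and the \emph{domination number} is the smallest size of such a set. They proved that, under the Manhattan and infinity norms, every majority tournament in the plane has domination number at most $4$. Their aim was to find small Condorcet winning sets~\cite{ELS15}, a weaker notion for which five candidates suffice in every election~\cite{NSL26}; see de Azevedo and Hennebelle~\cite{AH26} for further planar results. But their theorem also implies that most large tournaments are not realizable in the plane under these two norms. This leads to our question: how many dimensions does it take to restore McGarvey's theorem? We are not aware of any earlier work on this question.

\subsection{Our Results}

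All logarithms are to base $2$. A tournament is a union of $\lceil\log m\rceil$ bipartite oriented graphs, so one might expect the answer to be of order $\log m$ for both norms. In fact it is smaller for both, and the two norms behave very differently. Our results are as follows.
\begin{itemize}
\item Under the Manhattan norm, for all sufficiently large $m$ (Theorems~\ref{thm:manhattan} and~\ref{thm:lower}),
\[
\log\log m-2\log\log\log m\ \le\ D_1(m)\ \le\ \lceil\log\log m\rceil+3 .
\]
\item Under the infinity norm, for all sufficiently large $m$ (Theorems~\ref{thm:infinity} and~\ref{thm:lower}),
\[
\sqrt{\log m}-1\ \le\ D_\infty(m)\ \le\ (4+o(1))\sqrt{\log m}.
\]
\item The largest domination number of a majority tournament in dimension $D$ is $2^{2^{(1+o(1))D}}$ under the Manhattan norm and $2^{\Theta(D^2)}$ under the infinity norm (Theorem~\ref{thm:domination}).
\end{itemize}
The lower bounds on the dimension hold for almost all tournaments. The upper bounds hold for every oriented graph, of any size, whose underlying undirected graph has chromatic number at most $m$. Moreover, the positions of the candidates depend only on the colouring. Only the voters depend on the arcs.

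Section~\ref{sec:cancel} develops a way to cancel ballots under the two norms. It also records that the Euclidean result extends to all $1<p<\infty$, so that the order of $D_p(m)$ is determined for every $p$. Sections~\ref{sec:manhattan} and~\ref{sec:infinity} contain the two constructions, which are the main contribution. Section~\ref{sec:lower} proves the lower bounds by extending the quadrant argument of~\cite{LVS24} to higher dimensions. Section~\ref{sec:domination} treats dominating sets.

\section{Cancelling Ballots in a Metric Space}\label{sec:cancel}

Fix the positions of the candidates. The \emph{ballot} of a voter is the antisymmetric matrix with entry $+1$ at $(a,b)$ if the voter prefers $a$ to $b$. Let $K$ be the convex cone generated by the ballots of all points of $\R^D$ that have strict preferences. For an ordered pair $e=(a,b)$, let $E_e$ be the matrix with entry $+1$ at $(a,b)$, entry $-1$ at $(b,a)$, and zeros elsewhere. For a set $Z$ of ordered pairs, let $E_Z=\sum_{e\in Z}E_e$.

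\begin{claim}\label{claim:cone}
If $E_e\in K$ for every arc $e$ of an oriented graph, then that graph is realizable.
\end{claim}
\begin{proof}
Let $A$ be the set of arcs. The integer matrix $E_A$ lies in $K$, and $K$ is generated by finitely many integer matrices. Hence $E_A$ is a nonnegative rational combination of ballots. Clearing denominators gives an election whose margin matrix is a positive multiple of $E_A$.
\end{proof}

For $1<p<\infty$, McGarvey's pairs of voters already exist in the plane. The case $p=2$ of the following statement is due to Escoffier et al.~\cite{EST22}. We include the routine extension for completeness.

\begin{claim}\label{claim:smooth}
If $1<p<\infty$ and $m\ge3$, then $D_p(m)=2$.
\end{claim}
\begin{proof}
We have already noted the lower bound. Place the candidates in the plane so that no two of the segments joining them are parallel. For ${\bf u}\ne{\bf 0}$, the function ${\bf x}\mapsto\|{\bf x}+R{\bf u}\|_p-R\|{\bf u}\|_p$ tends, as $R\to\infty$, to a positive multiple of $\sum_i\sgn(u_i)|u_i|^{p-1}x_i$. Thus every strict ranking by a linear function is the ranking of some distant voter. Given $a$ and $b$, take linear functions $\phi\neq0$ and $\psi$ with $\phi(a)=\phi(b)$ and $\psi(a)<\psi(b)$. For small $\delta>0$, the rankings by increasing $\phi+\delta\psi$ and by increasing $-\phi+\delta\psi$ have ballots that sum to $2E_{(a,b)}$.
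\end{proof}

The Manhattan and infinity norms have only finitely many linear pieces, so we need a different source of cancellation. Call a pair of functions $f,g:\mathcal C\to\R$ a \emph{probe} if
\begin{itemize}
\item for every $t\in\R$ and each choice of sign, some point ${\bf v}^\pm(t)$ has distance $|f(a)-t|\pm g(a)+R$ to every candidate $a$, where $R$ does not depend on $a$; and
\item $|f(b)-f(a)|\ne|g(b)-g(a)|$ for all distinct $a,b$.
\end{itemize}
In effect, a probe is a copy of the Manhattan plane with voters placed far above and far below the candidates, and Lemma~\ref{lem:probe} below can be viewed as a generalization of the bipartite result of~\cite{EST22}. The probe \emph{sees} the ordered pair $e=(a,b)$ if $f(b)-f(a)>|g(b)-g(a)|$. In that case we define the two \emph{thresholds}
\[
\tau^\pm(e)=f(a)+f(b)\pm\big(g(b)-g(a)\big).
\]

\begin{lem}\label{lem:probe}
Let $S$ be the set of pairs seen by a probe, and let $h:S\to\R$ satisfy
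\begin{enumerate}
\item[(A)] if $h(e)<h(e')$, then $\tau^+(e)<\tau^+(e')$ and $\tau^-(e)<\tau^-(e')$.
\end{enumerate}
Then $H=\sum_{e\in S}h(e)E_e$ lies in $K$. Suppose, in addition, that $h$ takes a constant value $h_0$ on a nonempty set $Z\subseteq S$, and that
\begin{enumerate}
\item[(B)] for each $e\in S\setminus Z$ with $h(e)=h_0$ there is $\xi(e)\in\{-1,1\}$ such that, for all $z\in Z$, the number $\tau^+(e)-\tau^+(z)$ has sign $\xi(e)$ and the number $\tau^-(e)-\tau^-(z)$ has sign $-\xi(e)$.
\end{enumerate}
Then $H+\eta E_Z\in K$ for all real $\eta$ of sufficiently small absolute value.
\end{lem}
\begin{proof}
The voter ${\bf v}^\pm(t)$ prefers $a$ to $b$ exactly when
\begin{equation}\label{eq:diff}
\big(|f(b)-t|-|f(a)-t|\big)\pm\big(g(b)-g(a)\big)
\end{equation}
is positive. Suppose $f(b)-f(a)=\delta\ge0$. The first bracket is $f(a)+f(b)-2t$ truncated to the interval $[-\delta,\delta]$. So, if $e=(a,b)$ is seen, then (\ref{eq:diff}) has the sign of $\tau^\pm(e)-2t$. If the pair is seen in neither order, then (\ref{eq:diff}) has the sign of $\pm(g(b)-g(a))$ for every $t$. We use only values of $t$ for which $2t$ is not a threshold, so all preferences are strict.

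Take functions $h^+,h^-:S\to\R$ such that, for each sign,
\begin{equation}\label{eq:mono}
h^\pm(e)<h^\pm(e')\quad\Longrightarrow\quad\tau^\pm(e)<\tau^\pm(e').
\end{equation}
Then $h^\pm$ is a nondecreasing function of $\tau^\pm$ on a finite set. Therefore it is a nonnegative combination of the step functions $e\mapsto\sgn(\tau^\pm(e)-2t)$, which include the constants $1$ and $-1$. By adding equal amounts of these two constants, we can give the combinations for $h^+$ and $h^-$ the same total weight. Now take the ballots of the voters ${\bf v}^\pm(t)$ with these weights. They cancel on all pairs that are seen in neither order, so
\[
\sum_{e\in S}\big(h^+(e)+h^-(e)\big)E_e\in K .
\]

For the first assertion, take $h^+=h^-=h/2$. For the second, set $\xi(e)=0$ wherever it is not yet defined, and take
\[
h^\pm=\tfrac12\big(h+\eta\,{\bf 1}_Z\pm|\eta|\,\xi\big).
\]
If $|\eta|$ is small, then (A) gives (\ref{eq:mono}) whenever $h(e)\ne h(e')$. If $h(e)=h(e')\neq h_0$, there is nothing to check. By (B), each pair with value $h_0$ lies below all of $Z$, in $Z$, or above all of $Z$ in the order given by $\tau^\pm$. In these three cases $2h^\pm-h_0$ equals $-|\eta|$, $\eta$ and $|\eta|$, respectively. Hence (\ref{eq:mono}) holds.
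\end{proof}

The lemma lets us move the margins on $Z$ in either direction, at the price of an unwanted term $H$. Both of our constructions use several probes whose unwanted terms sum to zero.

The constructions share some conventions. We are given an oriented graph on $\mathcal C$ with a proper colouring. The colours are the nodes at level $L$ of a rooted tree, whose root is at level $0$. We attach each candidate to its colour as a child at level $L+1$. Let $a^j$ denote the ancestor of $a$ at level $j$, so that $a^{L+1}=a$. Distinct candidates $a,b$ \emph{split at level $j$} if $j$ is the smallest index with $a^j\ne b^j$. By Claim~\ref{claim:cone}, our task is to show that $E_{(a,b)}\in K$ whenever $a,b$ split at a level $j\le L$.

All coordinates of candidates will be polynomials in a parameter $\eps>0$. We make only finitely many comparisons between such polynomials. So we may choose $\eps$ small enough that each nonzero polynomial we consider has the sign of its \emph{leading term}, by which we mean its term of lowest degree.

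\section{An Upper Bound on the McGarvey Dimension: Manhattan Norm}\label{sec:manhattan}

Under the Manhattan norm, exponentially many probes are available. We use a binary tree of exponential depth and give each level its own probes.

\begin{thm}\label{thm:manhattan}
Let $D\ge3$. Under the Manhattan norm, every oriented graph of chromatic number at most $2^{2^{D-3}}$ is realizable in dimension $D$. In particular, $D_1(m)\le\lceil\log\log m\rceil+3$ for $m\ge2$.
\end{thm}
\begin{proof}
Let $k=D-1$ and $L=2^{k-2}$, and name the coordinates $x_0,x_1,\dots,x_k$. Let ${\bf s}_1,\dots,{\bf s}_L$ be the vectors in $\{-1,1\}^k$ whose first entry is $1$ and whose entries have product $1$. Any two of them agree in at least one position and differ in at least two. Define vectors in $\R^D$ by
\[
{\bf u}_j=(k-1,{\bf s}_j)\quad(1\le j\le L),\qquad {\bf u}_{L+1}=(1,0,\dots,0).
\]
The nodes of the tree at level $j\le L$ are the bit strings of length $j$, so there are $2^L$ colours. Write the colour of $a$ as $\beta_1(a)\cdots\beta_L(a)$. Number the nodes at levels $1,\dots,L+1$ by distinct positive integers $\nu(\cdot)$, increasing from level to level. Of two sibling strings, the one ending in $1$ receives the smaller number. Place candidate $a$ at
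\[
{\bf x}(a)=\sum_{j=1}^{L+1}\eps^{\nu(a^j)}\,{\bf u}_j .
\]
If $a,b$ split at level $l$, then the leading term of ${\bf x}(b)-{\bf x}(a)$ has coefficient $\pm{\bf u}_l$. For $l\le L$, the sign is $\beta_l(b)-\beta_l(a)$.

\medskip\noindent\emph{The probes.}
Fix a level $j\le L$. For $1\le i\le k$, define the linear functions
\[
f_i({\bf x})=s_{j,i}\,x_i,\qquad g_i({\bf x})=-x_0+\sum_{i'\in\{1,\dots,k\}\setminus\{i\}}s_{j,i'}\,x_{i'} .
\]
Consider the point ${\bf v}$ with $v_i=s_{j,i}t$, $v_0=\pm R$, and $v_{i'}=\mp s_{j,i'}R$ for all other $i'$. For large $R$, its distance to a candidate at ${\bf x}$ is $|f_i({\bf x})-t|\pm g_i({\bf x})+kR$.

For $l\le L$, we have $|f_i({\bf u}_l)|=1$, and $-g_i({\bf u}_l)$ is twice the number of positions other than $i$ in which ${\bf s}_l$ and ${\bf s}_j$ differ. Also, $f_i({\bf u}_{L+1})=0$ and $g_i({\bf u}_{L+1})=-1$. Therefore
\begin{equation}\label{eq:hide}
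f_i({\bf u}_j)=1,\qquad g_i({\bf u}_j)=0,\qquad |g_i({\bf u}_l)|>|f_i({\bf u}_l)|\quad\text{for all } l\ne j .
\end{equation}
It follows that each $(f_i,g_i)$ is a probe, and that all $k$ probes see the same set
\[
S=\{(a,b): a,b\text{ split at level }j,\ \beta_j(a)=0,\ \beta_j(b)=1\}.
\]

\medskip\noindent\emph{The unwanted terms.}
For $l<j$, let $c_{l,i}=k\,s_{j,i}s_{l,i}-\langle{\bf s}_j,{\bf s}_l\rangle$. Since $|\langle{\bf s}_j,{\bf s}_l\rangle|\le k-2$, we have $2\le|c_{l,i}|\le2k$, and the sign of $c_{l,i}$ is $s_{j,i}s_{l,i}=f_i({\bf u}_l)$. For $(a,b)\in S$, define
\[
h_i(a,b)=\sum_{l<j}(2k+1)^{-l}\,c_{l,i}\,\beta_l(a).
\]
Because $\sum_i c_{l,i}=0$ for each $l$, we have $h_1+\dots+h_k=0$. We now verify the conditions of Lemma~\ref{lem:probe} for the probe $(f_i,g_i)$, the function $h_i$, and $Z=\{z\}$, where $z=(a_0,b_0)$ is any member of $S$.

\begin{enumerate}
\item[(A)] Take $e=(a,b)$ and $e'=(a',b')$ in $S$. If the colours of $a$ and $a'$ agree in their first $j-1$ bits, then $h_i(e)=h_i(e')$. Otherwise, let $l<j$ be the first bit in which they differ, say with $\beta_l(a)=0$ and $\beta_l(a')=1$. The later bits contribute less than $(2k+1)^{-l}$ in absolute value to $h_i(e')-h_i(e)$. So this difference is nonzero and has sign $f_i({\bf u}_l)$.

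On the other hand, ${\bf x}(a')-{\bf x}(a)$ and ${\bf x}(b')-{\bf x}(b)$ have the same leading term, with coefficient ${\bf u}_l$. The vectors ${\bf x}(b)-{\bf x}(a)$ and ${\bf x}(b')-{\bf x}(a')$ involve only nodes at levels $j$ and beyond, hence only higher powers of $\eps$. So the leading coefficient of $\tau^\pm(e')-\tau^\pm(e)$ is $2f_i({\bf u}_l)$, as required.

\item[(B)] Take $e=(a,b)\ne z$ with $h_i(e)=h_i(z)$. By the previous argument, $a^j=a_0^j$ and $b^j=b_0^j$. Set ${\bf y}={\bf x}(a)-{\bf x}(a_0)$ and ${\bf y}'={\bf x}(b)-{\bf x}(b_0)$. Then
\[
\tau^\pm(e)-\tau^\pm(z)=f_i({\bf y}'+{\bf y})\pm g_i({\bf y}'-{\bf y}).
\]
The vectors ${\bf y}$ and ${\bf y}'$ are not both zero. The first involves only proper descendants of $a_0^j$, and the second only proper descendants of $b_0^j$. So the lowest power of $\eps$ that occurs in either of them occurs in exactly one, and its coefficient is ${\bf u}_l$ or $-{\bf u}_l$ for some $l>j$. By (\ref{eq:hide}), $|g_i({\bf y}'-{\bf y})|>|f_i({\bf y}'+{\bf y})|$. Hence the two threshold differences have opposite signs.
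\end{enumerate}

Apply Lemma~\ref{lem:probe} to all $k$ probes with the same small $\eta$, and add the results. The unwanted terms cancel, leaving $k\eta E_z\in K$. As $\eta$ can have either sign, both $E_z$ and $-E_z$ lie in $K$. This covers every pair that splits at level $j$, and $j\le L$ was arbitrary.
\end{proof}

\section{An Upper Bound on the McGarvey Dimension: Infinity Norm}\label{sec:infinity}

Under the infinity norm, we obtain probes from pairs of coordinates, by the $45$ degree rotation that relates the two norms in the plane. Suppose that the first two coordinates of the candidates are $f+g$ and $f-g$. For large $R$, the distance from $(t\mp R,\,t\pm R,\,0,\dots,0)$ to candidate $a$ is
\begin{equation}\label{eq:rotate}
|f(a)-t|\pm g(a)+R .
\end{equation}
The same applies to any two coordinates, and reflecting a coordinate changes nothing.

This gives far fewer probes than before. So we use a tree with $\Theta(D)$ levels in which each node has $2^{\Theta(D)}$ children, and we let the same probes serve all levels. The following lemma provides a tree in which the unwanted terms will still cancel. Its proof is a pigeonhole argument in the spirit of Behrend's construction~\cite{Beh46}. We write ${\bf 1}$ for the all-ones vector, and regard nodes at different levels as distinct.

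\begin{lem}\label{lem:tree}
For all integers $d,L\ge1$, there is a rooted tree with at least $2^{dL-L(L+1)/2}/d^L$ nodes at level $L$ and the following properties. The nodes at level $j$ are vectors in $\{0,\dots,2^j-1\}^d$. Each child of a node $P$ has the form $2P+{\bf y}$ with ${\bf y}\in\{0,1\}^d$. Any two children $Q,Q'$ of $P$ satisfy
\begin{equation}\label{eq:orth}
\langle Q'-Q,\ 2P+{\bf 1}\rangle=0 .
\end{equation}
\end{lem}
\begin{proof}
The root is ${\bf 0}$. Let $P$ be a node at level $j-1$. For ${\bf y}\in\{0,1\}^d$, the integer $\langle{\bf y},2P+{\bf 1}\rangle$ lies between $0$ and $d(2^j-1)$, so it takes at most $d2^j$ values. Some value is taken by at least $2^{d-j}/d$ vectors ${\bf y}$. Let these vectors define the children of $P$. Multiplying over $j=1,\dots,L$ gives the bound.
\end{proof}

Take the nodes at level $L$ as the colours, and attach the candidates at level $L+1$. For $1\le j\le L$, let ${\bf y}^j(a)=a^j-2a^{j-1}\in\{0,1\}^d$. Assign distinct powers of two $r(P)$ to all nodes $P$, including the candidates. Then, for $P\ne Q$, the difference $r(Q)-r(P)$ determines the ordered pair $(P,Q)$. Define
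\[
f_i(a)=\sum_{l=1}^{L}\eps^{2l}\,y^l_i(a),\qquad
g(a)=\sum_{l=1}^{L+1}\eps^{2l+1}\,r(a^l),\qquad
q_j(a)=\sum_{l=1}^{j}\eps^l r(a^l)-\sum_{l=j+1}^{L+1}\eps^l r(a^l).
\]
We place the candidates in dimension $2d+L+1$, using the coordinates
\[
f_1+g,\ f_1-g,\ \dots,\ f_d+g,\ f_d-g,\ q_0,\ q_1,\ \dots,\ q_L .
\]

A \emph{block} is a nonempty set of the form $\{(a,b):a^j=Q,\ b^j=Q'\}$, where $Q,Q'$ are distinct siblings at a level $j\le L$. The first $2d$ coordinates let us control each block as a whole. The remaining coordinates then let us control the individual pairs.

\begin{lem}\label{lem:blocks}
For every block $Z$, both $E_Z$ and $-E_Z$ lie in $K$.
\end{lem}
\begin{proof}
Fix $1\le i\le d$, and let $a,b$ split at level $j$. The leading term of $g(b)-g(a)$ has degree $2j+1$. If $j\le L$ and $y^j_i(a)\ne y^j_i(b)$, then the leading term of $f_i(b)-f_i(a)$ has degree $2j$. Otherwise $f_i(b)-f_i(a)=O(\eps^{2j+2})$. Thus, by (\ref{eq:rotate}), the pair $(f_i,g)$ is a probe, and it sees
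\[
S_i=\{(a,b): a,b\text{ split at some level }j\le L,\ y^j_i(a)=0,\ y^j_i(b)=1\}.
\]
For a pair $e=(a,b)\in S_i$ that splits at level $j$, we have
\begin{equation}\label{eq:tau}
\tau^\pm(e)=\sum_{l<j}2y^l_i(a)\,\eps^{2l}+\eps^{2j}\pm\big(r(b^j)-r(a^j)\big)\eps^{2j+1}+O(\eps^{2j+2}),
\end{equation}
and we define
\begin{equation}\label{eq:h}
h_i(e)=\sum_{l<j}y^l_i(a)\,2^{-l}+2^{-j}=2^{-j}\big(2a^{j-1}_i+1\big).
\end{equation}
Observe that $h_i(e)$ determines the level $j$ and the bits $y^1_i(a),\dots,y^{j-1}_i(a)$. We verify the conditions of Lemma~\ref{lem:probe}.

\begin{enumerate}
\item[(A)] Let $e=(a,b)$ and $e'=(a',b')$ split at levels $j\le j'$, with $h_i(e)\ne h_i(e')$. If $y^l_i(a)\ne y^l_i(a')$ for some $l<j$, then the first such $l$ decides the comparison of $e$ and $e'$ in the same way in (\ref{eq:tau}) and in (\ref{eq:h}). Otherwise $j<j'$, and the leading term of $\tau^\pm(e')-\tau^\pm(e)$ is $(2y^j_i(a')-1)\eps^{2j}$. This is positive exactly when $y^j_i(a')=1$, which by (\ref{eq:h}) is exactly when $h_i(e')>h_i(e)$.

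\item[(B)] Let $Z\subseteq S_i$ be the block of the siblings $Q,Q'$ at level $j$. Then $h_i$ is constant on $Z$. Let $e=(a,b)\in S_i\setminus Z$ have the same value of $h_i$. By (\ref{eq:tau}), for every $z\in Z$,
\[
\tau^\pm(e)-\tau^\pm(z)=\pm\Big(\big(r(b^j)-r(a^j)\big)-\big(r(Q')-r(Q)\big)\Big)\eps^{2j+1}+O(\eps^{2j+2}).
\]
The coefficient does not depend on $z$, and it is nonzero because $(a^j,b^j)\ne(Q,Q')$.
\end{enumerate}

Let $H_i=\sum_{e\in S_i}h_i(e)E_e$. We claim that $H_1+\dots+H_d=0$. No probe sees a pair that splits at level $L+1$. If $a,b$ split at level $j\le L$, then the entry of $H_i$ at $(a,b)$ is $2^{-j}(b^j_i-a^j_i)(2a^{j-1}_i+1)$. These entries sum to
\[
2^{-j}\langle b^j-a^j,\ 2a^{j-1}+{\bf 1}\rangle,
\]
which is zero by (\ref{eq:orth}).

Now take any block $Z$. Reversing all of its pairs only changes the sign of $E_Z$, so we may assume that $Z\subseteq S_i$ for some $i$. By Lemma~\ref{lem:probe}, the cone $K$ contains $H_i+\eta E_Z$ for small $\eta$ of either sign, and it contains $H_{i'}$ for all $i'\neq i$. The sum of these matrices is $\eta E_Z$.
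\end{proof}

\begin{lem}\label{lem:pairs}
If $a,b$ split at a level $j\le L$, then $E_{(a,b)}\in K$.
\end{lem}
\begin{proof}
Let $\hat f=(q_j-q_{j-1})/2$ and $\hat g=(q_j+q_{j-1})/2$, so that for every candidate $c$,
\[
\hat f(c)=\eps^jr(c^j),\qquad \hat g(c)=\sum_{l=1}^{j-1}\eps^lr(c^l)-\sum_{l=j+1}^{L+1}\eps^lr(c^l).
\]
For a pair that splits before level $j$, the difference in $\hat g$ has a leading term of lower degree than the difference in $\hat f$. For a pair that splits after level $j$, the difference in $\hat f$ is zero and the difference in $\hat g$ is not. For a pair that splits at level $j$, the difference in $\hat f$ is a nonzero multiple of $\eps^j$ and the difference in $\hat g$ is $O(\eps^{j+1})$. Since $\hat f+\hat g=q_j$ and $\hat f-\hat g=-q_{j-1}$, we conclude that $(\hat f,\hat g)$ is a probe. It sees the set $S$ of pairs $(c,c')$ that split at level $j$ and have $r(c^j)<r(c'^j)$.

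For $e=(c,c')\in S$, let $h(e)=r(c^j)+r(c'^j)$. Then
\[
\tau^\pm(e)=\eps^jh(e)\pm\big(\hat g(c')-\hat g(c)\big).
\]
Condition (A) holds because the second term is $O(\eps^{j+1})$. The coefficient of $\eps^{L+1}$ in $\hat g(c')-\hat g(c)$ is $r(c)-r(c')$, so these differences are distinct for distinct pairs $e$. Hence (B) holds with $Z=\{z\}$, for every $z\in S$.

By Lemma~\ref{lem:probe}, $H+\eta E_z\in K$ for small $\eta$ of either sign. The set $S$ is a disjoint union of blocks, and $h$ is constant on each of them. So $-H\in K$ by Lemma~\ref{lem:blocks}. Thus $\pm E_z\in K$ for all $z\in S$, and one of $(a,b)$ and $(b,a)$ belongs to $S$.
\end{proof}

\begin{thm}\label{thm:infinity}
Let $d,L\ge1$ be integers. Under the infinity norm, every oriented graph of chromatic number at most $2^{dL-L(L+1)/2}/d^L$ is realizable in dimension $2d+L+1$. Consequently, dimension $D$ suffices for chromatic number up to $2^{D^2/16-O(D\log D)}$, and $D_\infty(m)\le(4+o(1))\sqrt{\log m}$.
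\end{thm}
\begin{proof}
The first statement follows from Lemma~\ref{lem:tree}, Lemma~\ref{lem:pairs} and Claim~\ref{claim:cone}. Given $D\ge4$, take $L=\lfloor D/4\rfloor$ and $d=\lfloor(D-L-1)/2\rfloor$, and set any unused coordinate to zero. Then
\[
dL-\frac{L(L+1)}2-L\log d=\frac{3D^2}{32}-\frac{D^2}{32}-O(D\log D).\qedhere
\]
\end{proof}

\section{A Lower Bound on the McGarvey Dimension}\label{sec:lower}

Lassota et al.~\cite{LVS24} cut the Manhattan plane into four quadrants at the medians of the voters, and compare candidates within a quadrant using only the direction from one to the other. We show that a partition of this kind exists in every dimension.

Both norms have the form $\|{\bf x}\|=\max_{1\le i\le k}|\phi_i({\bf x})|$, where the $\phi_i$ are nonzero linear functions. For the infinity norm, $k=D$ and the $\phi_i$ are the coordinates. For the Manhattan norm, $k=2^{D-1}$ and the $\phi_i$ are the functions $x_1\pm x_2\pm\dots\pm x_D$. Set
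\[
T=2^{D^2}\ \text{ for the infinity norm},\qquad T=2^{D^22^{D-1}}\ \text{ for the Manhattan norm}.
\]
We use the standard fact that $N$ hyperplanes divide $\R^q$ into at most $(N+1)^q$ open regions.

If no $\phi_i$ vanishes at ${\bf u}$, let $\sigma({\bf u})=(\sgn\phi_1({\bf u}),\dots,\sgn\phi_k({\bf u}))$. Let $\Sigma=-\Sigma$ be the set of all these sign vectors. Then $|\Sigma|\le2^D$ for the infinity norm, and $|\Sigma|\le(k+1)^D\le2^{D^2}$ for the Manhattan norm. A \emph{type} is a function $\theta:\Sigma\to\{-1,1\}$ of the form $\theta(\sigma)=\sgn\langle{\bf w},\sigma\rangle$ with ${\bf w}\in\R^k$. Types correspond to the regions of $|\Sigma|/2$ hyperplanes in $\R^k$. So there are at most $|\Sigma|^k\le T$ types.

Call a tournament \emph{simple} if there is a type $\theta$ and a placement of its vertices in $\R^D$, on which every $\phi_i$ is injective, such that
\[
a\text{ beats }b\quad\Longleftrightarrow\quad\theta(\sigma(b-a))=1 .
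\]
Here and below we identify candidates with their positions. For the infinity norm, simple tournaments are special cases of the coordinate tournaments of P\'alv\"olgyi and Gy\'arf\'as~\cite{PG14}.

\begin{lem}\label{lem:types}
If a tournament is realizable in dimension $D$ under the Manhattan or infinity norm, then its vertices can be partitioned into at most $T$ sets, each inducing a simple tournament.
\end{lem}
\begin{proof}
We may assume that the number of voters is odd. A small perturbation of the candidates changes no preference, so we may also assume that every $\phi_i$ is injective on them.

Fix a candidate $a$. For each voter $v$, choose an index $i(v)$ and a sign $s(v)\in\{-1,1\}$ with $\|a-v\|=s(v)\,\phi_{i(v)}(a-v)$. Let ${\bf w}(a)=\sum_{v}s(v)\,{\bf e}_{i(v)}$, where ${\bf e}_1,\dots,{\bf e}_k$ is the standard basis of $\R^k$. Take another candidate $b$. If $s(v)\,\sigma(b-a)_{i(v)}=1$, then
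\[
\|b-v\|\ge s(v)\,\phi_{i(v)}(b-v)>s(v)\,\phi_{i(v)}(a-v)=\|a-v\|,
\]
so $v$ prefers $a$. Hence every voter contributes at least $s(v)\,\sigma(b-a)_{i(v)}$ to $M(a,b)$, and
\begin{equation}\label{eq:margin}
M(a,b)\ge\langle{\bf w}(a),\sigma(b-a)\rangle .
\end{equation}

For $\sigma\in\Sigma$, the number $\langle{\bf w}(a),\sigma\rangle$ is a sum of an odd number of signs, so it is nonzero. Thus ${\bf w}(a)$ defines a type, and we partition the candidates by type. Let $a,b$ have the same type $\theta$. If $\theta(\sigma(b-a))=1$, then $a$ beats $b$ by (\ref{eq:margin}). Otherwise $\theta(\sigma(a-b))=1$, and $b$ beats $a$.
\end{proof}

In the Manhattan plane, the types are exactly the four quadrants of~\cite{LVS24}.

\begin{thm}\label{thm:lower}
As $m\to\infty$, all but a vanishing fraction of the tournaments on $m$ labelled vertices require dimension at least $\sqrt{\log m}-1$ under the infinity norm, and at least $\log\log m-2\log\log\log m$ under the Manhattan norm.
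\end{thm}
\begin{proof}
A tournament that is realizable in some dimension is realizable in all higher dimensions. So it suffices to consider the largest integer $D$ below the stated bound. For the infinity norm, $\log T\le\log m-2\sqrt{\log m}+1$. For the Manhattan norm, $\log T=D^22^{D-1}\le\frac12\log m$. In both cases, for large $m$,
\[
s:=\lceil m/T\rceil\ge13(\log m)^2 .
\]
By Lemma~\ref{lem:types}, every realizable tournament has a simple subtournament on $s$ vertices.

A simple tournament on $s$ labelled vertices is determined by its type and by the signs of the $k\binom s2$ linear functions $\phi_i(b-a)$ of the $Ds$ coordinates. So there are at most $T(ks^2)^{Ds}$ of them. Therefore a uniformly random tournament on $m$ vertices is realizable with probability at most
\[
m^s\cdot T(ks^2)^{Ds}\cdot2^{-s(s-1)/2}.
\]
Since $k,s,T\le m$ and $D\le\log m$, the logarithm of this expression is at most
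\[
s\Big(5(\log m)^2-\frac{s-1}2\Big)\le-s .
\]
So the probability tends to zero.
\end{proof}

\section{Dominating Sets in a High-Dimensional Metric Space}\label{sec:domination}

Let $\gamma_p(D)$ be the supremum of the domination numbers of the tournaments that are realizable in dimension $D$ under the $p$-norm. The theorem of~\cite{LVS24} says that $\gamma_1(2)=\gamma_\infty(2)\le4$. We now determine how these quantities grow with $D$.

We use a result that comes from the work of Alon, Brightwell, Kierstead, Kostochka and Winkler~\cite{ABK06}; see~\cite[Section~2]{PG14} for this formulation. For a vertex $b$ of a tournament, let $N[b]$ consist of $b$ and all vertices that beat $b$. A set $A$ of vertices is \emph{shattered} if each of its subsets equals $A\cap N[b]$ for some $b$. If no shattered set has more than $h\ge1$ elements, then the domination number is $O(h)$, with an absolute implied constant.

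\begin{thm}\label{thm:domination}
For $D\ge3$,
\[
2^{2^{D-3}}\le\gamma_1(D)\le2^{D^22^{D-1}+O(\log D)}
\qquad\text{and}\qquad
2^{D^2/16-O(D\log D)}\le\gamma_\infty(D)\le2^{D^2+O(\log D)}.
\]
\end{thm}
\begin{proof}
For the upper bounds, we count as in~\cite{ABK06,PG14}. Let $A$ be a shattered set of size $h$ in a simple tournament. For $b\notin A$, the set $A\cap N[b]$ is determined by the position of $b$ relative to the $kh$ hyperplanes $\phi_i({\bf x})=\phi_i(a)$, where $a\in A$. Hence $2^h\le(kh+1)^D+h$. As $k\le2^{D-1}$, this gives $h=O(D^2)$. So every simple tournament has a dominating set of size $O(D^2)$. Taking such a set in each part of the partition from Lemma~\ref{lem:types} gives a dominating set of size $O(D^2T)$.

For the lower bounds, suppose that every oriented graph of chromatic number at most $\chi$ is realizable in dimension $D$, where $\chi\ge2$. By Theorems~\ref{thm:manhattan} and~\ref{thm:infinity}, it suffices to realize a tournament with domination number at least $\chi$.

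Take $\chi$ classes of $N$ vertices each, and orient every pair from different classes independently and uniformly at random. A given set of $\chi-1$ vertices misses some class. The probability that no vertex of this class beats the whole set is $(1-2^{1-\chi})^N$. There are at most $(\chi N)^{\chi-1}$ such sets. So, for large $N$, there is an orientation in which every set of $\chi-1$ vertices has an outside vertex that beats all of its members. Realize this oriented graph, and make the number of voters odd without destroying any arc. The resulting majority tournament has no dominating set of size $\chi-1$.
\end{proof}

\section{Conclusion}

We determined the order of the McGarvey dimension for every $p$-norm. It is $2$ for $1<p<\infty$, asymptotically $\log\log m$ for $p=1$, and $\Theta(\sqrt{\log m})$ for $p=\infty$. Some finer questions are left open. For the infinity norm, our bounds differ by a factor of $4+o(1)$; does $D_\infty(m)/\sqrt{\log m}$ converge, and to what? For the Manhattan norm, they differ by an additive $O(\log\log\log m)$; what is the true second-order term? Finally, we made no attempt to economize on voters. It would be interesting to know how many dimensions are needed when the electorate is limited to $O(m/\log m)$ voters, the number that suffices without any geometric restriction.

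\end{document}
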